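\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bt}{\bar\theta}

\title{Stabilizing Predictions Bound What Active Learning Has Left to Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stabilizing predictions (SP) method stops active learning once the Kappa agreement between consecutive models has exceeded a threshold $T$ for several iterations. Earlier analyses bound the change in performance over one iteration. We bound the improvement that any amount of further annotation could bring. The setting is uncertainty sampling with a posterior-mean linear classifier in $d$ dimensions, batches of size $b$, and a seed model of constant quality. For every prior on the target, SP with a logarithmic window stops at a model whose expected regret against the Bayes classifier is at most
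\[
C\,(1-T)\sqrt{1+d/b}.
\]
The result covers all log-concave feature distributions, and $C$ depends on neither the level of label noise nor the class imbalance. For noiseless labels the same bound holds for one minus the F-measure. We also show that:
(1) a noise level unknown to the learner costs only a logarithmic factor, in a bound that holds in probability;
(2) in standard noise models, the number of labels used matches the best known active learning rates up to a logarithm; and
(3) the factor $\sqrt{d/b}$, the logarithmic window, and active selection are each necessary.
\end{abstract}

\section{Introduction}

Active learning (AL) lowers the cost of building a classifier by letting the learner choose the examples to be annotated. Its most common form, uncertainty sampling, chooses examples near the current decision boundary \citep{lewis}. How much is saved depends on when annotation is stopped. The stabilizing predictions (SP) method of \citet{bv} makes this decision without a labeled validation set: it stops when consecutive models nearly agree on unlabeled data. In experiments it stops early and gives up little performance. Its dependence on the batch size and on the unlabeled data has also been studied experimentally \citep{beatty,kurlandski}.

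\citet{bg} began the theory of SP. They proved that two models with Kappa agreement above $T$ differ in F-measure by at most $4(1-T)/T$, and they suggested an expected-case analysis as a way forward. \citet{altschuler} predict the change in F-measure between iterations. \citet{ih20,ih21} bound the change in the error of a Bayesian learner by divergences between consecutive posteriors. All of these results concern a single iteration. Someone who stops annotating, however, gives up all the remaining iterations. Small changes can add up to a large one, and a small change now need not be followed by small changes later.

Guarantees on the final error are known for other kinds of stopping rule. Some examine the hypotheses that remain plausible \citep{freund,yang,hanneke}, and some fix the number of labels in advance \citep{balcan,wang}. \citet{lee} give asymptotic confidence intervals after active selection. We know of no earlier result showing that agreement between consecutive models implies that the model is close to the best possible one.

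The current paper proves such a result. For uncertainty sampling with a posterior-mean linear classifier, the disagreement caused by \emph{one} batch of labels bounds the benefit of \emph{all} future labels, up to a factor $\sqrt{1+d/b}$ (Theorems~\ref{thm:common} and~\ref{thm:general}). The noise level, the class imbalance and the number of labels already collected do not enter this factor, which helps explain why one threshold can serve many tasks. We also prove that SP does not stop late (Theorem~\ref{thm:labels}) and that the analysis is tight (Theorem~\ref{thm:lower}).

The noise level cancels for the following reason. Labels near the current boundary are correlated with the direction in which the model is wrong, and the size of this correlation is comparable to the regret. This is close to the observation of \citet{mussmann} that uncertainty sampling follows the gradient of the zero-one loss. A posterior mean has to respond to the correlation. Noise therefore shrinks the movement of the model and its regret by the same factor, much as in the fluctuation-dissipation relations of \citet{yaida}. This reasoning controls only the mean square movement, which might come from rare jumps that SP never sees. The main work of the paper is to exclude that possibility for every prior and every batch size.

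Some assumption on the learner is unavoidable, since a learner that ignores its labels is perfectly stable. Ours is a version of the Bayes point machine \citep{herbrich}, and the guarantees are averages over its prior. For Gaussian features and a known noise model they hold for each fixed target (Corollary~\ref{cor:every}). We do not prove them for the support vector machines used in the original experiments.

Section~\ref{sec:sp} describes the SP method and our setting. Section~\ref{sec:analysis} contains the analysis, and Section~\ref{sec:concl} draws conclusions.

\section{Stopping Uncertainty Sampling based on Stabilizing Predictions}\label{sec:sp}

Let $h$ and $h'$ be classifiers that predict $+1$ with probabilities $p_h$ and $p_{h'}$. Their Kappa agreement $K$ \citep{cohen} is given by
\begin{equation}\label{eq:kappa}
1-K=\frac{\Pr(h\ne h')}{p_h(1-p_{h'})+p_{h'}(1-p_h)}.
\end{equation}
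SP draws a \emph{stop set} of $n$ unlabeled examples, independently of everything else. At iteration $t$ it computes the estimate $\hat K_t$ for the models of iterations $t-1$ and $t$, using stop set frequencies in Equation~\ref{eq:kappa}. The iteration \emph{passes} if $\hat K_t$ is defined and exceeds $T\in(0,1)$. SP stops at the first iteration $N$ that completes a window of $k$ consecutive passes. For the analysis we let AL continue forever, and if $N=\infty$ we take the output to be the initial model.

Fix a number $B\ge2$. Throughout, $c$ and $C$ denote positive constants that depend only on $B$ and may change from line to line. Numbered constants do not change.

An example is $x=(u,z)\in\R\times\R^d$, where $z$ may have a constant coordinate. Let $W$ be the closed unit ball of $\R^d$. A model $w\in W$ has score $m_w(x)=u-\ip wz$ and prediction $h_w(x)=\operatorname{sign}m_w(x)$. One should think of $u$ as the score of a seed model, and of $W$ as a neighborhood of that model.

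\begin{condition}[Features]\label{c:features}
Examples have a density $p(u,z)$ with respect to $du\,\mu(dz)$, for some $\sigma$-finite measure $\mu$. There is a $\pi\in(0,1]$ such that for all $w\in W$,
\[
\pi/B\le\Pr(h_w=+1)\le B\pi,\qquad \Pr(h_w=-1)\ge 1/B.
\]
For all $w\in W$, $|a|\le1/B$ and unit vectors $\xi$, the measure $\nu_{w,a}(dz)=\pi^{-1}p(\ip wz+a,z)\,\mu(dz)$ satisfies
\[
\int\ip\xi z^2\,d\nu_{w,a}\ge 1/B,\qquad \int\exp(|\ip\xi z|/B)\,d\nu_{w,a}\le B.
\]
\end{condition}

In words, the examples near each boundary are spread out in all directions and have light tails. The rate $\pi$ of positive predictions may be arbitrarily small. Theorem~\ref{thm:logconcave} shows that every log-concave distribution satisfies this condition, around every halfspace, with an absolute constant $B$.

\begin{condition}[Labels]\label{c:labels}
A decision threshold $\tau\in[1/B,1-1/B]$ is fixed. A \emph{task} consists of a target $\theta\in W$, a function $q(x)=\Pr(y=+1\mid x)$, and a nondecreasing \emph{noise profile} $g:[0,\infty)\to[0,1]$ with $g(2r)\le Bg(r)$. Whenever $m_\theta(x)\neq0$,
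\[
g(|m_\theta(x)|)\le h_\theta(x)\,(q(x)-\tau)\le B\,g(|m_\theta(x)|).
\]
\end{condition}

Table~\ref{t:noise} gives examples. No lower bound on $g$ is assumed, so labels can be arbitrarily noisy. The \emph{regret} of a model on a task is
\[
\Reg(w)=\pi^{-1}\,\E_x\big[\,|q(x)-\tau|\,\one\{h_w(x)\ne h_\theta(x)\}\big].
\]
If false positives cost $\tau$ and false negatives cost $1-\tau$, then $h_\theta$ is the best of all classifiers, and $\pi\,\Reg(w)$ is the excess cost of $h_w$. The regret therefore bounds the gain from any amount of further annotation, measured on the scale of the positive class.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|}\hline
Labels & $g(r)$\\\hline
Noiseless & $1/2$\\
Flipped at a rate $s<1/2$ & $1/2-s$\\
Flipped at any $x$-dependent rate below $1/2-1/(2B)$ & $1/(2B)$\\
Logistic with slope $s$ & $\tanh(sr/2)/2$\\
Polynomial with exponent $\kappa\in[1,1+\log_2B]$ & $\min(sr^{\kappa-1},1/2)$\\\hline
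\end{tabular}
\caption{Noise profiles allowed by Condition~\ref{c:labels} with $\tau=1/2$. The constant $B$ does not depend on $s$.}\label{t:noise}
\end{table}

\begin{condition}[Learner]\label{c:learner}
The task is drawn from an arbitrary prior. Let $\cF_t$ be the learner's information after iteration $t$, let $\E_t=\E[\,\cdot\mid\cF_t]$, and let $\bt_t=\E_t\theta$. The learner chooses a model $w_t\in W$ with $|w_t-\bt_t|\le\gamma$ and a width $\gamma_t\in(0,\gamma]$. Any randomness in these choices is independent of the task and is part of $\cF_t$. At iteration $t+1$ the learner obtains labels for $b$ independent examples, drawn from the feature distribution conditioned on $|m_{w_t}(x)|\le\gamma_t$.
\end{condition}

The tolerance $\gamma$ allows the posterior mean to be computed approximately. It also allows choosing the $b$ examples closest to the boundary from a fresh pool. In that case $\gamma_t$ is the absolute score of the next closest example, and the pool must be large enough to keep it below $\gamma$.

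We write
\[
\eta=1-T,\qquad \Gamma=\sqrt{1+d/b},\qquad \epsilon=\Gamma\eta .
\]

\section{Analysis}\label{sec:analysis}

Section~\ref{sec:est} relates Kappa and regret to distances between models. Section~\ref{sec:one} shows that a model with large regret is likely to move. Sections~\ref{sec:perf} and~\ref{sec:cost} bound the regret and the number of labels at the stopping point. Section~\ref{sec:tight} proves lower bounds, and Section~\ref{sec:dist} treats log-concave features. Conditions~\ref{c:features}--\ref{c:learner} are assumed in Sections~\ref{sec:est}--\ref{sec:cost}.

\subsection{Accuracy of the Kappa estimator}\label{sec:est}

For a task with profile $g$, let $\Lambda(r)=\int_0^rg(s)\,ds$. This function is nondecreasing, convex and $1$-Lipschitz, and
\begin{equation}\label{eq:Lambda}
rg(r)/(2B)\le\Lambda(r)\le rg(r),\qquad \Lambda(2r)\le2B\Lambda(r).
\end{equation}
Let $\nu$ be one of the measures $\nu_{w,a}$ or an average of them, and let $Z=\ip\xi z$ for a unit vector $\xi$. Then for $0\le i\le4$ and $0\le j\le2$,
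\begin{equation}\label{eq:moments}
c\le\nu\big(|Z|\ge\tfrac1{2B}\big)\le\nu(\R^d)\le B,\qquad
\int|Z|^i\,g\big(r(1+|Z|)\big)^j\,d\nu\le Cg(r)^j .
\end{equation}
The upper bounds follow from the exponential moment, because $g(sr)\le Bs^{\log_2B}g(r)$ for $s\ge1$. The lower bound follows from
$\frac1B\le\int Z^2d\nu\le\frac1{4B}+(\int Z^4d\nu)^{1/2}\,\nu(|Z|\ge\frac1{2B})^{1/2}$.

\begin{lemma}\label{lem:geometry}
For $w,w'\in W$, both $\pi^{-1}\Pr(h_w\ne h_{w'})$ and $1-K$ lie between $c|w-w'|$ and $C|w-w'|$. Also, $c\Lambda(|w-\theta|)\le\Reg(w)\le C\Lambda(|w-\theta|)$.
\end{lemma}

\begin{proof}
Let $v=w-w'$. For fixed $z$, the models disagree at the points $u=\ip{w'+sv}z$ with $0<s<1$. At such a point $m_{w'}(x)=s\ip vz$. Changing variables from $u$ to $s$ gives, for any function $\psi\ge0$,
\[
\pi^{-1}\E_x[\psi\,\one\{h_w\ne h_{w'}\}]=\int_0^1\!\!\int|\ip vz|\,\psi\;d\nu_{w'+sv,0}\,ds .
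\]
With $\psi=1$, the bounds on disagreement follow from~\eqref{eq:moments}. They carry over to $1-K$, since the denominator in~\eqref{eq:kappa} lies between $2\pi/B^2$ and $2B\pi$.

Now take $w'=\theta$, $\psi=|q-\tau|$ and $r=|v|$. By Condition~\ref{c:labels} and~\eqref{eq:moments}, the integral is at most $Crg(r)$. The part with $s\ge1/2$ and $|\ip vz|\ge r/(2B)$ contributes at least $crg(r)$. Apply~\eqref{eq:Lambda}.
\end{proof}

\begin{lemma}\label{lem:stopset}
There are constants $c_1\le1/B$ and $C_1\ge1$ with the following property. For each $t$, with probability at least $1-10\exp(-cn\pi\eta)$,
\begin{equation}\label{eq:test}
|w_t-w_{t-1}|\le c_1\eta\ \Longrightarrow\ \text{iteration $t$ passes}\ \Longrightarrow\ |w_t-w_{t-1}|\le C_1\eta .
\end{equation}
\end{lemma}

\begin{proof}
Condition on the two models, which are independent of the stop set. By the Chernoff bounds, an event of probability $p_0$ has frequency in $[p_0/2-s,\,2p_0+s]$, except with probability $2\exp(-ns/4)$. Use this with $s=c'\pi\eta$, where $c'\le1/(4B)$, for five events: that the models disagree, and that each model predicts each class. The estimated denominator in~\eqref{eq:kappa} then lies between $c\pi$ and $C\pi$. By Lemma~\ref{lem:geometry},
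\[
c|w_t-w_{t-1}|-Cc'\eta\le1-\hat K_t\le C|w_t-w_{t-1}|+Cc'\eta,
\]
with $c$ and $C$ independent of $c'$. Choosing $c'$ so that $Cc'\le1/3$ gives~\eqref{eq:test}.
\end{proof}

Through Section~\ref{sec:cost} we assume, for a sufficiently large constant $C_2$, that
\begin{equation}\label{eq:params}
\gamma\le\frac{c_1\eta}4,\qquad k\ge C_2\log\frac2\eta,\qquad n\ge\frac{C_2}{\pi\eta}\log\frac{2k}\eta .
\end{equation}

\subsection{Relationship between Kappa agreement and remaining regret}\label{sec:one}

Fix the current model $w$, the width of the band, and a task. Write $v=w-\theta=r\xi$, with $r\ge0$ and $|\xi|=1$. Let $P$ be the law of the next labeled batch. Let $P_0$ be its law when each label is instead $+1$ with probability $\tau$, independently of everything else. Note that $P_0$ does not depend on the task. Define
\[
S=\frac1{\sqrt b}\sum_{i=1}^b(\one\{y_i=+1\}-\tau)\,z_i,\qquad
\ell=\sqrt b\,g(r),\qquad
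H^2=\int\big(\sqrt{dP}-\sqrt{dP_0}\big)^2 .
\]
The statistic $S$ is used only in the proofs. The number $\ell$ measures the strength of the signal in one batch.

\begin{lemma}\label{lem:batch}
\leavevmode
\begin{enumerate}
\item[(a)] $\E_P\ip vS\ge\sqrt b\,(c\Lambda(r)-C\gamma)$.
\item[(b)] $\E_P|S|^2\le Cb\Gamma^2$, and $\|\ip{\xi'}S\|_{L^4(P_0)}\le C$ for every unit vector $\xi'$.
\item[(c)] If $r\ge\gamma$, then $\|\ip\xi S\|_{L^4(P)}\le C(1+\ell)$ and $H\le C\min(1,\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a queried example, let $a=m_w(x)$, $Z=\ip\xi z$ and $f=q(x)-\tau$. Then $m_\theta(x)=a+rZ$ with $|a|\le\gamma$. The law of $z$ is an average of the measures $\nu_{w,a}$, divided by a number between $c$ and $B$. So~\eqref{eq:moments} applies to it, with other constants.

(a) We have $\E_P\ip vS=\sqrt b\,\E[rZf]$. If $r\le4B\gamma$, then $|\E[rZf]|$ and $\Lambda(r)$ are both at most $C\gamma$, and the claim holds. Suppose $r>4B\gamma$. The product $Zf$ can be negative only if $r|Z|\le\gamma$, so $rZf\ge-\gamma$ always. With probability at least $c$ we have $|Z|\ge1/(2B)$. In that case $m_\theta(x)$ has the sign of $Z$ and absolute value at least $r/(4B)$, so $rZf\ge crg(r)\geq c\Lambda(r)$.

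(b) Under $P$, the mean of $S$ is $\sqrt b\,\E[fz]$, whose norm is at most $C\sqrt b$. The total variance of $S$ is at most $\E|z|^2\le Cd$. This gives the first claim, as $b\Gamma^2=b+d$. Under either law, the centered version of $\ip{\xi'}S$ is a normalized sum of independent centered variables with fourth moments at most $C$. Its fourth moment is therefore at most $C$. Under $P_0$ the mean is zero.

(c) If $r\ge\gamma$, then $|f|\le Bg(r(1+|Z|))$. By~\eqref{eq:moments}, $|\E[Zf]|\le Cg(r)$ and $\E f^2\le Cg(r)^2$. So the mean of $\ip\xi S$ is at most $C\ell$ in absolute value, which gives the first claim. The squared Hellinger distance is at most $2$, is subadditive over independent coordinates, and is at most the $\chi^2$ divergence. The second claim follows, because $H^2\le b\,\E f^2/(\tau(1-\tau))\le C\ell^2$.
\end{proof}

Now let
\[
Q_t=\E_t\Lambda(|w_t-\theta|),\qquad \Delta_t=|\bt_{t+1}-w_t| .
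\]
Here $\Lambda$ belongs to the task, so it is random along with $\theta$. By Lemma~\ref{lem:geometry}, $Q_t$ is comparable to the posterior expected regret. Up to the tolerance $\gamma$, the quantity $\Delta_t$ is comparable to $1-K$ for the next pair of models.

\begin{theorem}\label{thm:move}
For every $t$, almost surely,
\begin{enumerate}
\item[(a)] $Q_t\le C\Gamma\,(\E_t\Delta_t^2)^{1/2}+C\gamma$;
\item[(b)] $Q_t\le C\,\E_t\big[\Lambda(|w_t-\theta|)\,\one\{\Delta_t>\rho\}\big]+C\Gamma\rho$ \ for every $\rho\ge\gamma$.
\end{enumerate}
\end{theorem}

Part (b) is what excludes rare jumps. It says that when the regret is much larger than $\Gamma\rho$, a constant share of it lies on outcomes where the model moves by more than $\rho$.

\begin{proof}
Condition on $\cF_t$, and write $\E$ for the expectation over the task and the next batch. With $v=w_t-\theta$, we have $|\E v|\le\gamma$ and $\E[v\mid\text{batch}]=w_t-\bt_{t+1}$. By Lemma~\ref{lem:batch}(a),
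\begin{equation}\label{eq:signal}
\E\ip vS\ge\sqrt b\,(cQ_t-C\gamma).
\end{equation}
Since $S$ is a function of the batch, the left side equals $\E\ip{w_t-\bt_{t+1}}S$. Part (a) follows from the Cauchy--Schwarz inequality and Lemma~\ref{lem:batch}(b).

For part (b), fix a version of $\bt_{t+1}$ that is defined for all batches, and let $L$ be the set of batches with $\Delta_t>\rho$. Let $\beta\in(0,1)$ be a constant to be chosen later. We write $C_\beta$ for constants that may also depend on $\beta$. Define
\[
\zeta=0\quad\text{if }P_0(L)\le\beta,\qquad \zeta=\E_{P_0}[S\mid L]\quad\text{otherwise.}
\]
The vector $\zeta$ does not depend on the task, and $|\zeta|\le C/\sqrt\beta$ by Lemma~\ref{lem:batch}(b). For each task, let
\[
Y=\ip\xi{S-\zeta},\qquad D=r\int_LY\,(dP-dP_0).
\]
Splitting the expectation over $L$ and its complement gives the identity
\[
\E\ip vS=\E D+\ip{\E v}\zeta+\Big\langle\E v,\int_L(S-\zeta)\,dP_0\Big\rangle+\E\big[\one_{L^c}\ip{w_t-\bt_{t+1}}{S-\zeta}\big].
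\]
In each of the last three terms, the first vector has norm at most $\rho$. Lemma~\ref{lem:batch}(b) therefore gives
\begin{equation}\label{eq:split}
\E\ip vS\le\E D+C_\beta\sqrt b\,\Gamma\rho .
\end{equation}
The same lemma shows that $|D|\le C_\beta\sqrt b\,\Gamma\rho$ for tasks with $r<\gamma$. For tasks with $r\ge\gamma$, we claim that
\begin{equation}\label{eq:D}
|D|\le r\ell\,\big(C\beta^{1/4}+C_\beta P(L)^{1/4}\big).
\end{equation}
Write $dP-dP_0=(\sqrt{dP}-\sqrt{dP_0})(\sqrt{dP}+\sqrt{dP_0})$ and apply the Cauchy--Schwarz inequality twice. Using Lemma~\ref{lem:batch}(b) and (c), we get
\begin{align}
|D|&\le\sqrt2\,rH\Big(\int Y^4\,d(P+P_0)\Big)^{1/4}\big(P(L)+P_0(L)\big)^{1/4}\notag\\
&\le Cr\min(1,\ell)\,(1+\ell+|\zeta|)\,\big(P(L)+P_0(L)\big)^{1/4}\notag\\
&\le C(1+|\zeta|)\,r\ell\,\big(P(L)+P_0(L)\big)^{1/4}.\label{eq:hell}
\end{align}
There are three cases.
\begin{itemize}
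\item Suppose $P_0(L)\le\beta$. Then $\zeta=0$, and~\eqref{eq:hell} gives~\eqref{eq:D}.
\item Suppose $P_0(L)>\beta$ and $P(L)\ge\beta/4$. Then $P(L)+P_0(L)\le 8P(L)/\beta$, and again~\eqref{eq:hell} gives~\eqref{eq:D}.
\item Suppose $P_0(L)>\beta$ and $P(L)<\beta/4$. Then $H\ge\sqrt{P_0(L)}-\sqrt{P(L)}\ge\sqrt\beta/2$, so $\ell\ge c\sqrt\beta$. The choice of $\zeta$ makes $\int_LY\,dP_0=0$. By H\"older's inequality,
\[
|D|\le r\|Y\|_{L^4(P)}P(L)^{3/4}\le Cr(1+\ell+|\zeta|)P(L)^{1/4}\le C_\beta\,r\ell\,P(L)^{1/4}.
\]
\end{itemize}
This proves~\eqref{eq:D}. By~\eqref{eq:Lambda}, $r\ell\le2B\sqrt b\,\Lambda(r)$. Combining \eqref{eq:signal}, \eqref{eq:split} and~\eqref{eq:D} and dividing by $\sqrt b$, we obtain
\[
cQ_t\le C\beta^{1/4}Q_t+C_\beta\,\E\big[\Lambda(r)P(L)^{1/4}\big]+C_\beta\Gamma\rho .
\]
Fix $\beta$ so that $C\beta^{1/4}\le c/4$. Then use $P(L)^{1/4}\le s+P(L)/s^3$ with $s=c/(4C_\beta)$. The multiples of $Q_t$ on the right add up to at most $cQ_t/2$. Hence $Q_t\le C\,\E[\Lambda(r)P(L)]+C\Gamma\rho$, which is part (b).
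\end{proof}

\subsection{Performance at the stopping point}\label{sec:perf}

Call iteration $t$ \emph{long} if $|\bt_t-\bt_{t-1}|>c_1\eta/2$. An iteration that is not long has $|w_t-w_{t-1}|\le c_1\eta$, so it passes whenever~\eqref{eq:test} holds.

\begin{lemma}\label{lem:window}
There is a constant $C_3\ge1$ such that the following all hold with probability at least $1-\eta$: $N$ is finite; \eqref{eq:test} holds for all $t\le N$; and $Q_j\le C_3\epsilon$ for some $j\in[N-k,N]$.
\end{lemma}

\begin{proof}
The sequence $\bt_t$ is a martingale in the unit ball, so $\sum_t\E|\bt_t-\bt_{t-1}|^2\le1$. By Markov's inequality, with probability at least $1-\eta/3$ there are at most $m=\lceil12/(c_1^2\eta^3)\rceil$ long iterations. Let $t_0=k(m+1)$. By Lemma~\ref{lem:stopset} and~\eqref{eq:params}, with probability at least $1-\eta/3$ the implications~\eqref{eq:test} hold for all $t\le t_0$. On both events, one of the first $m+1$ blocks of $k$ iterations contains no long iteration, and so $N\le t_0$.

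Let $A_t$ be the event $|w_{t+1}-w_t|\le C_1\eta$, and let $\rho=(C_1+1)\eta$. On $A_t$ we have $\Delta_t\le\rho$ and $\Lambda(|w_{t+1}-\theta|)\le\Lambda(|w_t-\theta|)+C_1\eta$. By Theorem~\ref{thm:move}(b), for some constant $c_2\in(0,1/2)$,
\[
\E_t[Q_{t+1}\one_{A_t}]\le Q_t-\E_t\big[\Lambda(|w_t-\theta|)\one\{\Delta_t>\rho\}\big]+C_1\eta\le(1-2c_2)Q_t+C\epsilon .
\]
Choose $C_3$ so that the right side is at most $(1-c_2)Q_t$ whenever $Q_t>C_3\epsilon$.

Fix $s\ge0$. Let $I_j$ be the indicator that $A_t$ occurs and $Q_t>C_3\epsilon$ for all $s\le t<s+j$. Then $\E[Q_{s+j+1}I_{j+1}]\le(1-c_2)\E[Q_{s+j}I_j]$. Since $Q_s\le2$ and $C_3\epsilon\ge\eta$,
\[
\Pr(I_k=1,\ Q_{s+k}>C_3\epsilon)\le2(1-c_2)^k/\eta .
\]
The sum of these probabilities over $s<t_0$ is at most $Ck\eta^{-4}(1-c_2)^k$, which is at most $\eta/3$ by~\eqref{eq:params}. Exclude these events as well. The last $k$ iterations pass, so $A_{N-k},\dots,A_{N-1}$ all occur. Taking $s=N-k$ shows that $Q_j\le C_3\epsilon$ for some $j\in[N-k,N]$.
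\end{proof}

We first treat the case in which the prior determines the noise profile. The function $q$ may still be unknown within the limits of Condition~\ref{c:labels}.

\begin{theorem}\label{thm:common}
Suppose all tasks have the same noise profile $g$. Then
\[
\E\,\Reg(w_N)\le C\,(1-T)\sqrt{1+d/b},
\]
where $C$ depends only on $B$.
\end{theorem}

\begin{proof}
Add the stop set to $\cF_0$. This changes no posterior and makes $N$ a stopping time. Let $\sigma$ be the first $j$ with $Q_j\le C_3\epsilon$, and let $A=\{\sigma\le N<\infty\}$. Then $A\in\cF_N$, and $\Pr(A)\ge1-\eta$ by Lemma~\ref{lem:window}. On $A$, the triangle inequality and~\eqref{eq:Lambda} give
\[
\Lambda(|w_N-\theta|)\le\gamma+2B\Lambda(|\bt_N-w_\sigma|)+2B\Lambda(|\theta-w_\sigma|).
\]
The function $\Lambda(|\cdot|)$ is convex and is the same for all tasks. By Jensen's inequality, $\Lambda(|\bt_N-w_\sigma|)\le\E_N\Lambda(|\theta-w_\sigma|)$ on $A$. Therefore
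\[
\E[\one_A\Lambda(|w_N-\theta|)]\le\gamma+4B\,\E[\one\{\sigma<\infty\}Q_\sigma]\le\gamma+4BC_3\epsilon .
\]
The complement of $A$ contributes at most $2\eta$. Now apply Lemma~\ref{lem:geometry}.
\end{proof}

Let $F(h)$ be the population F-measure of $h$ against the true labels. The classifier that maximizes it thresholds $q$ at half the maximal value \citep{lipton}. With this choice of $\tau$, regret controls F-measure.

\begin{corollary}\label{cor:F}
In the setting of Theorem~\ref{thm:common}, suppose that $F(h_\theta)=2\tau$ for every task. Then
\[
\E\big[\max_hF(h)-F(h_{w_N})\big]\le C\,(1-T)\sqrt{1+d/b},
\]
where the maximum is over all classifiers. In particular, for noiseless labels this bounds $\E[1-F(h_{w_N})]$.
\end{corollary}

\begin{proof}
Let $p_y=\Pr(y=+1)$, so that $F(h)=2\E_x[q\one\{h=+1\}]/(p_y+p_h)$. Then
\[
(F(h)-2\tau)(p_y+p_h)=2\E_x[(q-\tau)\one\{h=+1\}]-2\tau p_y .
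\]
Both sides vanish at $h=h_\theta$. Subtracting, we get
\[
(2\tau-F(h))(p_y+p_h)=2\E_x[\,|q-\tau|\one\{h\ne h_\theta\}].
\]
So $h_\theta$ is optimal. Since $p_{h_w}\ge\pi/B$, we also get $2\tau-F(h_w)\le2B\,\Reg(w)$. For noiseless labels take $\tau=1/2$.
\end{proof}

The bound does not involve $\pi$ because of the denominator in Equation~\ref{eq:kappa}. A threshold on raw agreement would have to be rescaled by $\pi$ to have the same effect.

When the noise profile is itself unknown, Jensen's inequality no longer applies. Moreover, the time $j$ in Lemma~\ref{lem:window} is chosen with hindsight. The next lemma limits the damage that hindsight can do.

\begin{lemma}\label{lem:looks}
Let $R\in[\eta,2]$ be a function of the task, and let $\delta'>0$. Call a time $t$ \emph{confident} if $\Pr(|w_t-\theta|>R\mid\cF_t)\le\delta'$. With probability at least $1-(3+\log_2(1/\eta))\delta'$, every confident time satisfies $|w_t-\theta|\le5R$.
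\end{lemma}

\begin{proof}
Let $\sigma$ be the first confident time. For each integer $0\le i\le1+\log_2(1/\eta)$, let $\sigma_i$ be the first confident time $t\ge\sigma$ with $|w_t-w_\sigma|>2^{2-i}$. These are stopping times. For each of them, the probability that it is finite and that its model is farther than $R$ from $\theta$ is at most $\delta'$. Exclude all of these events.

Take the $i$ with $2^{-i}<R\le2^{1-i}$. If $\sigma_i$ were finite, we would have $|w_{\sigma_i}-w_\sigma|\le2R\le2^{2-i}$, a contradiction. So every confident $t$ has $|w_t-w_\sigma|\le2^{2-i}<4R$, and hence $|w_t-\theta|\le5R$.
\end{proof}

\begin{theorem}\label{thm:general}
For every prior on tasks and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg(w_N)\le\frac{Ck}\delta\,(1-T)\sqrt{1+d/b}.
\]
\end{theorem}

\begin{proof}
The regret never exceeds $C$, so we may assume $\delta>2\eta$. Let $\delta'=\delta/(6+2\log_2(1/\eta))$, and let $R$ be the largest $r\le2$ with $\Lambda(r)\le C_3\epsilon/\delta'$. Since $\Lambda(\eta)\le\eta$, we have $R\ge\eta$. By Markov's inequality, every $j$ with $Q_j\le C_3\epsilon$ is confident.

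With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:window} and~\ref{lem:looks} both hold. Then some $j\in[N-k,N]$ has $|w_j-\theta|\le5R$ and $|w_N-w_j|\le C_1k\eta$. Hence
\[
\Lambda(|w_N-\theta|)\le\Lambda(5R)+C_1k\eta\le(2B)^3C_3\epsilon/\delta'+C_1k\eta\le Ck\epsilon/\delta ,
\]
where the last step uses~\eqref{eq:params}. Apply Lemma~\ref{lem:geometry}.
\end{proof}

Both theorems tolerate some error in the prior. If tasks really come from a distribution with density at most $M$ relative to the prior, then expectations and failure probabilities grow by a factor of at most $M$.

\subsection{Annotation cost at the stopping point}\label{sec:cost}

A stopping method could achieve small regret just by waiting a long time. We now show that SP does not do this.

\begin{theorem}\label{thm:labels}
Let $\delta\in(0,1)$. In each of the following cases, the stated bound on the number of labels holds with probability at least $1-\delta-2\eta$.
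\begin{enumerate}
\item[(a)] If labels are noiseless and the prior on $\theta$ is log-concave, then $bN\le Ck(d+b)/\delta$.
\item[(b)] If $\kappa\ge2$, $\lambda\in(0,1]$, and every task has $\Lambda(r)\ge\lambda r^\kappa$ on $[0,2]$, then
\[
bN\le Ck(d+b)\,\lambda^{-2/\kappa}\epsilon^{2/\kappa-2}/\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V_t=\E_t|\theta-\bt_t|^2$, so that $V_t\le\E_t|\theta-w_t|^2$. In case (b), Jensen's inequality gives
\begin{equation}\label{eq:QV}
Q_t\ge\lambda V_t^{\kappa/2}.
\end{equation}
In case (a), the posterior is the prior restricted to a convex set, so it is log-concave. Every log-concave random vector $X$ satisfies $(\E|X|^2)^{1/2}\le C\,\E|X|$ with an absolute constant \citep{borell}. So~\eqref{eq:QV} holds with $\kappa=1$ and $\lambda=c$. It suffices to derive the bound in (b) from~\eqref{eq:QV} for all $\kappa\ge1$.

The martingale property gives $V_t-\E_tV_{t+1}=\E_t|\bt_{t+1}-\bt_t|^2$. By Theorem~\ref{thm:move}(a), for some $C_4\ge1$,
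\[
Q_t\le C_4\Gamma\,(V_t-\E_tV_{t+1})^{1/2}+C_4\epsilon .
\]
Let $V_*=(2C_4\epsilon/\lambda)^{2/\kappa}$, and note that $V_*\ge\eta^2$. Let $\sigma$ be the first $t$ with $V_t\le V_*$. For $t<\sigma$, \eqref{eq:QV} gives $Q_t\ge2C_4\epsilon\,(V_t/V_*)^{1/2}$. It follows that $\E_tV_{t+1}\le(1-\eta^2/V_*)V_t$. Since $V_0\le1$, we get $\Pr(\sigma>t)\le\exp(-\eta^2t/V_*)/V_*$. Thus $\sigma\le CkV_*/\eta^2$ with probability at least $1-\eta$.

The squared increments of $\bt_t$ after $\sigma$ have expected sum at most $V_*$. So with probability at least $1-\delta$, the number $m$ of long iterations after $\sigma$ is at most $CV_*/(\delta\eta^2)$. On the event of Lemma~\ref{lem:window} we have $N\le\sigma+k(m+1)$, since SP stops by the end of any block of $k$ iterations none of which is long. Hence $N\le CkV_*/(\delta\eta^2)$. Finally, $b/\eta^2=(d+b)/\epsilon^2$.
\end{proof}

To aim for regret of order $\epsilon$ with $b\le d$, set $T=1-\epsilon/\Gamma$ and take $k$ of order $\log(d/\epsilon)$. For constant $\delta$ and $\lambda$, SP then uses $O(d\log(d/\epsilon))$ labels in case (a) and $O(d\,\epsilon^{2/\kappa-2}\log(d/\epsilon))$ labels in case (b). Up to logarithms, these are the minimax rates for actively learning halfspaces without noise \citep{balcan} and under Tsybakov noise \citep{wang}.\footnote{Those rates are worst-case, and the noise condition of \citet{wang} is one-sided. We cite them only for comparison.} The settings of $T$ and $k$ do not use $\kappa$ or $\lambda$.

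\subsection{Tightness of the bounds}\label{sec:tight}

In this subsection $u$ is uniform on $[-4,4]$, and $z$ is independent of $u$ and uniform on $\{-1,1\}^d$. Condition~\ref{c:features} holds with $\pi=1$ and an absolute $B$. Indeed, $8\nu_{w,a}$ is the uniform law restricted to a set that contains $\{|\ip wz|\le3\}$. That set has probability above $0.97$, and $\ip\xi z$ is subgaussian with second moment $1$ and fourth moment at most $3$. We take $\tau=1/2$, $w_t=\bt_t$ and any band width at most $1/4$. We give SP the exact value of Kappa.

\begin{theorem}\label{thm:lower}
In each of the following cases there is a prior with a single noise profile for which the stated bound holds, with an absolute constant $c>0$.
\begin{enumerate}
\item[(a)] If $b\le d$, $k\le2^d$ and $1-T\le k^{-1}(bd)^{-3/2}$, then $\E\,\Reg(w_N)\ge c\,(1-T)\sqrt{d/b}$.
\item[(b)] If $d=1$ and $b=2$, then $\E\,\Reg(w_N)\ge c\,4^{-k}/k$ for every $T$.
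\item[(c)] If $d=1$, labels are noiseless, and examples are selected at random from the whole distribution, then $\E\,\Reg(w_N)\ge c/(kb)$ for every $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\theta$ be uniform on $\{-1/d,1/d\}^d$. Let $\beta=c'\eta\,d^{3/2}b^{-1/2}$ for a small absolute constant $c'$, so that $\beta kb^2\le c'$. Take $g(r)=\min(\beta r,1/2)$ and $q=1/2+h_\theta\,g(|m_\theta|)$. On the support, $|m_\theta|\le5$ and $q=1/2+\beta m_\theta$.

Each label has likelihood $(1+O(\beta))/2$. So during the first $kb$ labels, the likelihood ratio against fair coin flips is $1+O(c'/b)$ for every $\theta$. The ratio of the posterior to the prior is then also $1+O(c'/b)$. The posterior covariance $\Sigma$ therefore satisfies $\|d^2\Sigma-I\|=O(c'/b)$. A single label $y$ at $(u,z)$, with predictive probability $\Pr(y)$, moves the posterior mean by
\[
-\beta y\,\Sigma z/\Pr(y)=-2\beta d^{-2}\big(yz+O(\sqrt d/b)\big),
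\]
where the error term is measured in norm. A batch thus moves it by at most $C\beta d^{-2}(|U|+\sqrt d)$, where $U=\sum_{i\le b}y_iz_i$.

Since $|\ip{w_t}z|\le1$, the queried $z_i$ are uniform on the cube. If the labels were fair coins, the coordinates of $U$ would be independent sums of $b$ random signs. This would give $\E\exp(|U|^2/(4b))\le2^{d/2}$, and so $\Pr(|U|>4\sqrt{bd})\le2^{d/2}e^{-4d}$. Take a union bound over $k\le2^d$ batches, and a factor of $2$ for the likelihood ratio. With probability at least $1/2$, each of the first $k$ batches moves the model by at most $C\beta d^{-3/2}b^{1/2}=Cc'\eta$. For small $c'$, Lemma~\ref{lem:geometry} then gives $N=k$.

Whatever the data, the posterior at time $k$ is at least half the prior. Hence $\E_k|\theta-w_k|^2\ge1/(2d)$. As $\Lambda(r)=\beta r^2/2$ on $[0,2]$, we get $\E\,\Reg(w_N)\ge c\beta/d=cc'\eta\sqrt{d/b}$.

(b) Let $\theta=\pm1$ with equal probability, and let $q=1/2+\beta h_\theta$ with $\beta=1/(10k4^k)$. As long as $|w_t|\le1/2$, every queried example has $h_\theta(x)=-\theta z$. Each label then changes the posterior log-odds by $-yz\log\frac{1+2\beta}{1-2\beta}$, which is at most $5\beta$ in absolute value. During the first $k4^k$ iterations the log-odds therefore stay in $[-1,1]$, and $|w_t|\le\tanh(1/2)<1/2$.

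The two labels of a batch cancel exactly with probability $1/2-2\beta^2\ge1/4$, independently across batches. When they cancel, Kappa equals $1$. With probability at least $1-1/e$, one of the first $4^k$ blocks of $k$ batches consists entirely of cancellations. SP then stops with $|w_N-\theta|\ge1/2$, so the regret is at least $c\beta$.

(c) Let $\theta=\pm1/(kb)$ with equal probability. An example distinguishes the two targets only if $|u|\le1/(kb)$. With probability at least $3/4$, none of the first $kb$ examples does. Then $w_0=\dots=w_k=0$ and $N=k$, and the regret is at least $c/(kb)$.
\end{proof}

The hypotheses of part (a) allow the window required by~\eqref{eq:params}, for instance when $1-T=d^{-4}$ and $d$ is large. So Theorem~\ref{thm:common} is tight up to a constant for $b\le d$. Part (b) shows that regret of order $1-T$ requires a window of order at least $\log(1/(1-T))$. In particular, no fixed window suffices, including the customary $k=3$. Part (c) shows that Theorem~\ref{thm:common} is false for passive learning with the same learner.

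\subsection{Log-concave and Gaussian features}\label{sec:dist}

We use the following known facts. Marginals of log-concave densities are log-concave, and so are their distribution and tail functions. A log-concave density in at most three dimensions, with mean zero and identity covariance, is at least $c$ on the ball of radius $1/9$ about the origin and at most $C\exp(-|x|/C)$ everywhere \citep{lovasz,klivans}. In these facts and in the next proof, all constants are absolute.

\begin{theorem}\label{thm:logconcave}
There are absolute constants $A$ and $B$ with the following property. Take any log-concave density on $\R^d$ and any halfspace of probability $\pi\in(0,1/2]$. Then there are affine coordinates $(u,x')\in\R\times\R^{d-1}$ in which the halfspace is $\{u>0\}$ and Condition~\ref{c:features} holds with $z=(1,x')/A$.
\end{theorem}

\begin{proof}
Scale $u$ so that its density $\varphi$ has $\varphi(0)=\pi$. Log-concavity of the tail function gives $\varphi(u)\le\pi e^{|u|}$ for $u\le0$. Log-concavity of the distribution function gives $\varphi(u)\le\pi/(1-\pi)$ for $u\ge0$. So $\varphi\le3\pi$ on $[-1,1]$.

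If $\varphi(1/6)<\pi/e$, then $\varphi(u)\le\pi e^{-6u}$ for $u\ge1/6$. This would give $\Pr(u>0)\le\pi/2+\pi/(6e)<\pi$, which is false. The same argument applies on the left, so $\varphi\ge\pi/e$ on $[-1/6,1/6]$. By shortening one side of this interval, we obtain an interval $I\supseteq[-c,c]$ on which $u$ has conditional mean zero and conditional variance in $[c,1]$. The slab $\{u\in I\}$ has probability between $c\pi$ and $\pi$. Choose $x'$ so that, conditionally on the slab, it has mean zero and identity covariance and is uncorrelated with $u$.

Fix $w=(w_0,w')\in W$ and a unit vector $\xi=(\xi_0,\xi')$. Let $x''$ be the projection of $x'$ on the span of $w'$ and $\xi'$, and let $\bar p$ be the density of $(u,x'')$. Apply the facts above to $\bar p$ conditioned on the slab. They show that $\bar p\ge c\pi$ on a ball of absolute radius $r_0$ about the origin, contained in the slab. They also show that $\bar p\le C\pi\exp(-|x''|/C)$ on the slab. Choose an absolute $R_0\ge r_0$ such that $\bar p\le\bar p(0)/e$ at all points of the slab with $|x''|=R_0$.

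Take $A\ge2(2+R_0)/r_0$, and consider the region $|u|\le(2+|x''|)/A$. Its points with $|x''|\le R_0$ lie in the slab. For any other point of the region, the segment from the origin crosses $|x''|=R_0$ inside the slab. By log-concavity along that segment,
\[
\bar p\le C\pi\exp(-|x''|/R_0)\quad\text{throughout the region.}
\]
Also, $\bar p\ge c\pi$ at the points of the region with $|x''|\le r_0/2$.

The region contains the set where $h_w\ne h_0$. For each $x''$, that set is an interval of $u$ of length at most $(1+|x''|)/A$. So $\Pr(h_w\ne h_0)\le C\pi/A$, which is at most $\pi/2$ once $A$ is large. This gives the bounds on the prediction rates.

For $|a|\le1/A$, the region also contains the hyperplane $u=\ip wz+a$. The two integrals in Condition~\ref{c:features} are integrals over $x''$ against $\bar p/\pi$ on this hyperplane, with $\ip\xi z=(\xi_0+\ip{\xi'}{x''})/A$. The lower bound on $\bar p$ makes the first at least $c/A^2$. The upper bound makes the second at most $C$ when $B\ge2R_0$. A large absolute $B\ge A$ therefore satisfies all the requirements.
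\end{proof}

By Lemma~\ref{lem:geometry}, the models on the boundary of $W$ have Kappa at most $1-c$ with $h_0$. In this sense the assumption $\theta\in W$ asks only for a seed model of constant quality, whatever $d$ and $\pi$ are.

Finally, symmetry can remove the average over the prior. Let $x$ be standard Gaussian in $\R^{d+1}$, and let $\omega$ be an unknown unit vector. Suppose that
\[
q(x)=\tfrac12+\operatorname{sign}(\ip\omega x)\,g_0(|\ip\omega x|)
\]
for a known nondecreasing $g_0$ with $g_0(2r)\le Bg_0(r)$. Draw a random labeled seed sample, large enough that $\sum_iy_ix_i$ is within $45^\circ$ of $\omega$ with probability at least $1-\eta$. Let $u$ be the coordinate along this sum, and let $z$ be the remaining orthonormal coordinates. As the prior, use the uniform law of $\omega$ conditioned on the seed sample and on this cap. Run AL with exact posterior means, a fixed band width, and parameters as in~\eqref{eq:params}. If the data contradict the cap, output $h_0$.

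\begin{corollary}\label{cor:every}
For every fixed $\omega$, the model at which this procedure stops has expected excess error at most $C(1-T)\sqrt{1+d/b}$.
\end{corollary}

\begin{proof}
The measure $\nu_{w,a}$ is the Gaussian law of $z$ weighted by the normal density at $\ip wz+a$. So Condition~\ref{c:features} holds with $\pi=1$, after increasing $B$ to an absolute constant if necessary. In the cap, $\ip\omega x=m_\theta(x)/\sqrt{1+|\theta|^2}$ for some $\theta\in W$. So Condition~\ref{c:labels} holds with $\tau=1/2$ and $g(r)=g_0(r/2)$.

For uniformly random $\omega$, the bound follows from Theorem~\ref{thm:common}, since missing the cap adds at most $\eta$. The procedure commutes with rotations, so its expected excess error is the same for every $\omega$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Earlier analysis of SP showed that high Kappa agreement limits what the last iteration changed. We have shown that, for uncertainty sampling with a posterior-mean linear classifier, it also limits what all later iterations can achieve. The expected regret at the stopping point is at most $C(1-T)\sqrt{1+d/b}$, at any noise level and any class imbalance. This is tight for $b\le d$, and in standard noise models SP stops after a number of labels that matches the best known rates up to a logarithm.

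The analysis also says how the parameters of SP should scale. To hold performance fixed when $b\le d$, the gap $1-T$ should be proportional to $\sqrt{b/d}$. The window should grow like $\log(1/(1-T))$. It is enough for the stop set to contain on the order of $1/(1-T)$ predicted positives, up to a logarithm.

We have not tracked the constants, so the theorems do not certify a particular numerical threshold. They also assume a seed model of constant quality and a linear Bayes classifier. Whether the same bound holds for retrained support vector machines under label noise remains open.

\begin{thebibliography}{99}

\bibitem[Altschuler and Bloodgood(2019)]{altschuler}
M.~Altschuler and M.~Bloodgood. 2019. Stopping active learning based on predicted change of F measure for text classification. arXiv:1901.09118.

\bibitem[Balcan and Long(2013)]{balcan}
M.-F.~Balcan and P.~M.~Long. 2013. Active and passive learning of linear separators under log-concave distributions. In \emph{COLT}. arXiv:1211.1082.

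\bibitem[Beatty et~al.(2018)]{beatty}
G.~Beatty, E.~Kochis, and M.~Bloodgood. 2018. Impact of batch size on stopping active learning for text classification. arXiv:1801.07887.

\bibitem[Bloodgood and Grothendieck(2013)]{bg}
M.~Bloodgood and J.~Grothendieck. 2013. Analysis of stopping active learning based on stabilizing predictions. In \emph{CoNLL}. arXiv:1504.06329.

\bibitem[Bloodgood and Vijay-Shanker(2009)]{bv}
M.~Bloodgood and K.~Vijay-Shanker. 2009. A method for stopping active learning based on stabilizing predictions and the need for user-adjustable stopping. In \emph{CoNLL}. arXiv:1409.5165.

\bibitem[Borell(1974)]{borell}
C.~Borell. 1974. Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}, 12:239--252.

\bibitem[Cohen(1960)]{cohen}
J.~Cohen. 1960. A coefficient of agreement for nominal scales. \emph{Educational and Psychological Measurement}, 20:37--46.

\bibitem[Freund et~al.(1997)]{freund}
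Y.~Freund, H.~S.~Seung, E.~Shamir, and N.~Tishby. 1997. Selective sampling using the query by committee algorithm. \emph{Machine Learning}, 28:133--168.

\bibitem[Hanneke(2014)]{hanneke}
S.~Hanneke. 2014. Theory of disagreement-based active learning. \emph{Foundations and Trends in Machine Learning}, 7:131--309.

\bibitem[Herbrich et~al.(2001)]{herbrich}
R.~Herbrich, T.~Graepel, and C.~Campbell. 2001. Bayes point machines. \emph{Journal of Machine Learning Research}, 1:245--279.

\bibitem[Ishibashi and Hino(2020)]{ih20}
H.~Ishibashi and H.~Hino. 2020. Stopping criterion for active learning based on deterministic generalization bounds. In \emph{AISTATS}. arXiv:2005.07402.

\bibitem[Ishibashi and Hino(2021)]{ih21}
H.~Ishibashi and H.~Hino. 2021. Stopping criterion for active learning based on error stability. arXiv:2104.01836.

\bibitem[Klivans et~al.(2009)]{klivans}
A.~R.~Klivans, P.~M.~Long, and A.~K.~Tang. 2009. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. In \emph{RANDOM}.

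\bibitem[Kurlandski and Bloodgood(2022)]{kurlandski}
L.~Kurlandski and M.~Bloodgood. 2022. Impact of stop sets on stopping active learning for text classification. arXiv:2201.05460.

\bibitem[Lee and Chen(2026)]{lee}
Y.~Lee and Y.~Chen. 2026. Statistical certification for active binary classification. arXiv:2612.12124.

\bibitem[Lewis and Gale(1994)]{lewis}
D.~D.~Lewis and W.~A.~Gale. 1994. A sequential algorithm for training text classifiers. In \emph{SIGIR}.

\bibitem[Lipton et~al.(2014)]{lipton}
Z.~C.~Lipton, C.~Elkan, and B.~Naryanaswamy. 2014. Optimal thresholding of classifiers to maximize F1 measure. In \emph{ECML PKDD}.

\bibitem[Lov\'asz and Vempala(2007)]{lovasz}
L.~Lov\'asz and S.~Vempala. 2007. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms}, 30:307--358.

\bibitem[Mussmann and Liang(2018)]{mussmann}
S.~Mussmann and P.~Liang. 2018. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. In \emph{NeurIPS}.

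\bibitem[Wang and Singh(2016)]{wang}
Y.~Wang and A.~Singh. 2016. Noise-adaptive margin-based active learning and lower bounds under Tsybakov noise condition. In \emph{AAAI}. arXiv:1406.5383.

\bibitem[Yaida(2019)]{yaida}
S.~Yaida. 2019. Fluctuation-dissipation relations for stochastic gradient descent. In \emph{ICLR}. arXiv:1810.00004.

\bibitem[Yang et~al.(2011)]{yang}
L.~Yang, S.~Hanneke, and J.~Carbonell. 2011. The sample complexity of self-verifying Bayesian active learning. In \emph{AISTATS}.

\end{thebibliography}

\end{document}
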